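\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\Vb}{\bar{\mathcal V}}
\newcommand{\EQ}{\mathcal E_Q}
\newcommand{\EV}{\mathcal E_{\mathcal V}}
\newcommand{\K}{\mathcal K}
\newcommand{\Dc}{\mathcal D}

\begin{document}
\title{State and Input Constrained Tracking Control of Uncertain Euler-Lagrange Systems under Impulse-Bounded Disturbances: Feasibility and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies tracking control of uncertain Euler-Lagrange (E-L) systems under Euclidean norm constraints on position, velocity and input. The disturbance is a bounded force plus a term of arbitrary amplitude whose integral is bounded, which covers fast vibration and impacts. No disturbance outside this class can be withstood with bounded input and state. A model-free saturated controller is shown to enforce the constraints under an explicit feasibility condition. For bounded disturbances, the condition is weaker than that of Ghosh and Bhasin, given the norm bounds used in their derivation. For two or more degrees of freedom, we also prove a necessary condition that binds every causal controller. For a point mass regulated from rest, the two conditions determine the required torque reserve up to absolute constants, provided the momentum limit is at least eight times the impulse bound. For the same plant without a position constraint, they give the exact torque threshold in the limit of large dimension.
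\end{abstract}

\section{Introduction}
Manipulators and vehicles modeled by Euler-Lagrange (E-L) equations must respect limits on position and velocity while using actuators of limited strength. Whether these limits are compatible depends on the disturbance, which is usually described by its peak value. The peak says little about vibration or collisions. Such forces can exceed the actuator limit many times over and still transfer little momentum. A feasibility test should therefore distinguish the sustained part of a disturbance from the part that averages out.

State constraints are commonly enforced with barrier Lyapunov functions (BLFs) \cite{tee} or control barrier functions, and the latter can accommodate input constraints when the model is known \cite{cortez}. For unknown plants, saturation can be handled by widening the error bounds online \cite{berger}, which is not an option when the bounds are hard. Das and Jagtap \cite{das} keep hard bounds for unknown E-L systems with a model-free law, under a sufficient condition involving the disturbance peak. Dong, Guo and Berger \cite{dong} analyze a radially saturated feedback through integral conditions that permit temporary shortages of input, and they compute the least input for a scalar plant. Their conditions use an envelope of $\|d(t)\|$ and so do not benefit from cancellation in $d$.

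Disturbances with bounded integral, possibly with a small bias, were studied for the saturated double integrator by Wen, Roy and Saberi \cite{wen} and by Wang et al.\ \cite{wang}. Those works establish boundedness of the state rather than prescribed constraints. Our lower bounds are related to Rote's pursuit game \cite{rote}, in which a target seen with bounded error escapes arbitrarily far from an equally fast pursuer. For errors proportional to distance, Klein and Suri \cite{klein} bound the speed advantage that the pursuer needs to within a constant factor.

The starting point of this paper is Theorem 1 of Ghosh and Bhasin \cite{gb}. They combine a BLF-based adaptive law with saturation and state a sufficient feasibility condition, C1, for linearly parameterized E-L systems. It requires the input bound to exceed the disturbance peak plus an affine function of the state bounds. No converse is given.

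We improve on this result in three respects.
\begin{enumerate}
\item The peak bound is replaced by the assumption $d=d_0+\dot w$, with $\|d_0\|\le\bar d$ and $\|w\|\le b$. A decomposition of this form is necessary for the problem to be solvable (Proposition \ref{prop:max}).
\item A controller that uses no regressor enforces the constraints under an explicit condition, C2 (Theorem \ref{thm:main}). For $b=0$, the hypotheses and norm bounds of \cite{gb} imply C2 with torque to spare, and asymptotic tracking can be obtained as well (Corollary \ref{cor:c1}).
\item With at least two degrees of freedom and $\bar d,b>0$, every causal controller obeys a necessary condition of the same form as C2 (Theorem \ref{thm:conv}). For a point mass regulated from rest, C2 is exact in the limit of large dimension if position is unconstrained. With both state constraints, it gives the torque reserve up to absolute constants if the momentum limit is at least $8b$ (Corollaries \ref{cor:exact} and \ref{cor:law}).
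\end{enumerate}

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $I_n$ is the identity matrix. The left limit of $x$ at $t$ is $x(t^-)$. For $0\le\lambda<1$, we write
\begin{align}
\K(\lambda)\triangleq(1-\lambda^2)^{-1/2}.
\end{align}

\section{Problem Formulation}
The plant is the E-L system
\begin{align}
M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau+d
\label{plant}
\end{align}
with position $q$, input $\tau$ and disturbance $d$ in $\mathbb R^n$. The inertia matrix $M$ is continuously differentiable. The Coriolis matrix $V_m$, gravity $G_r$ and friction $F_d$ are locally Lipschitz. We use two standard properties and do not assume a linear parameterization.

\begin{property}
$M(q)$ is symmetric, and $m_1I_n\preceq M(q)\preceq m_2I_n$ for constants $0<m_1\le m_2$.
\end{property}
\begin{property}
$\dot M-2V_m$ is skew-symmetric, that is, $\dot M=V_m+V_m^T$.
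\end{property}

Let $p\triangleq M(q)\dot q$ and $D(t)\triangleq\int_0^td$. By Property 2, (\ref{plant}) is equivalent to
\begin{align}
p(t)&=p(0)+\int_0^tf+D(t),\label{mom}\\
f&\triangleq\tau+V_m^T\dot q-G_r-F_d.\nonumber
\end{align}
We take (\ref{mom}), with $q(t)=q(0)+\int_0^t\dot q$, as the definition of a solution. This allows $D$ to be any right-continuous function with left limits and $D(0)=0$. A jump of $D$ is an impact.

The objective is to track a reference $q_d(t)$ subject to the following constraints for all $t\ge0$.

\textbf{State Constraint:} $(q,\dot q)$ belongs to $\Omega_q\triangleq\{\|q\|<\bar Q,\ \|\dot q\|<\Vb\}$. Here $\Vb$ is finite, and $\bar Q=\infty$ means that position is unconstrained.

\textbf{Input Constraint:} $\|\tau\|\le\bar\tau$.

Let $\bar c,\bar g\ge0$ be constants such that
\begin{align}
\|V_m\|\le\bar c,\qquad\|G_r+F_d\|\le\bar g\qquad\text{on }\Omega_q.
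\label{bounds}
\end{align}
They exist by continuity if $\bar Q<\infty$ and are assumed to exist otherwise. With $H\triangleq\bar c\Vb+\bar g$, the two constraints imply $\|f\|\le\bar\tau+H$.

\begin{assumption}\label{as:d}
For given $\bar d,b\ge0$, the disturbance belongs to the class $\Dc(\bar d,b)$ of functions
\begin{align}
D(t)=\int_0^td_0+w(t)-w(0)
\label{class}
\end{align}
with $d_0$ measurable, $\|d_0(t)\|\le\bar d$ and $\|w(t)\|\le b$ for all $t$. Neither $d_0$ nor $w$ is measured.
\end{assumption}

We call $b$ the impulse bound. The disturbances of \cite{gb} form $\Dc(\bar d,0)$. A sinusoid of amplitude $A_0$ and frequency $\omega$ lies in $\Dc(0,A_0/\omega)$. The next result shows that the form (\ref{class}) cannot be relaxed.

\begin{proposition}\label{prop:max}
Suppose that for a disturbance $D$ some input, possibly chosen with knowledge of the future, satisfies both constraints. Then $D\in\Dc(\bar\tau+H,m_2\Vb)$.
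\end{proposition}
\begin{proof}
Take $w=p$ and $d_0=-f$ in (\ref{mom}).
\end{proof}

Assumption \ref{as:d} can be checked from integrals of $d$ over time windows. The argument is a standard use of Kirszbraun's theorem \cite{bl}: a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.

\begin{lemma}
Let $b>0$. If
\begin{align*}
\|D(t)-D(t')\|^2\le\bar d^2(t-t')^2+2b^2\qquad\forall t,t'\ge0,
\end{align*}
then $D\in\Dc(\bar d,b)$. In particular, this holds with $b=a_0\K(a_1/\bar d)/\sqrt2$ if $\|D(t)-D(t')\|\le a_1|t-t'|+a_0$, where $0\le a_1<\bar d$ and $a_0>0$.
\end{lemma}
\begin{proof}
Let $(\iota_t)_{t\ge0}$ be an orthonormal family in a Hilbert space $\mathcal H$. The map $(\bar dt,b\iota_t)\mapsto D(t)$ is $1$-Lipschitz on a subset of $\mathbb R\times\mathcal H$. Let $\Phi$ be its extension. Then $t\mapsto\Phi(\bar dt,0)$ is $\bar d$-Lipschitz and stays within $b$ of $D(t)$. Take its derivative as $d_0$, and set $w(t)=D(t)-\Phi(\bar dt,0)$. The last claim follows from the Cauchy--Schwarz bound $(a_1h+a_0)^2\le\bar d^2h^2+a_0^2\K(a_1/\bar d)^2$.
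\end{proof}

\section{Proposed Methodology}
As in \cite{gb}, let $e\triangleq q-q_d$ and $r\triangleq\dot e+\alpha e$, where $\alpha\ge0$. We feed back the shifted error
\begin{align}
\eta&\triangleq r-\exp(-\alpha t)\,r(0)=\dot q-\nu,\label{eta}\\
\nu&\triangleq\dot q_d-\alpha e+\exp(-\alpha t)\,r(0).\nonumber
\end{align}
The shift makes $\eta(0)=0$, a device familiar from integral sliding mode control \cite{utkin}.

\subsection{Input Constraint Satisfaction Using Radial Saturation}
Let $\varepsilon(t)$ be continuous, with $0<\varepsilon(t)\le\varepsilon_0$. The control law is
\begin{align}
\tau=-\bar\tau\,\frac{\eta}{\max\{\|\eta\|,\varepsilon(t)\}}.
\label{law}
\end{align}
It is the saturation of \cite{gb} applied to the auxiliary input $-(\bar\tau/\varepsilon)\eta$, so $\|\tau\|\le\bar\tau$. It contains no model term.

\begin{assumption}\label{as:ref}
The reference is twice continuously differentiable, with $\|\dot q_d\|\le\Vb_d<\Vb$ and $\|\ddot q_d\|\le\alpha_3$. If $\bar Q<\infty$, then also $\|q_d\|\le\bar Q_d<\bar Q$.
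\end{assumption}

Put $\EV\triangleq\Vb-\Vb_d$ and $\EQ\triangleq\bar Q-\bar Q_d$, with $\EQ=\infty$ if $\bar Q=\infty$. The state constraint holds whenever $\|e\|<\EQ$ and $\|\dot e\|<\EV$.

\begin{assumption}\label{as:init}
If $\bar Q<\infty$, then $\|e(0)\|<\EQ$, and the constants $\alpha,\kappa>0$ satisfy
\begin{align}
\kappa\le\alpha\EQ,\qquad U\triangleq\alpha\EQ+\kappa\le\EV.
\label{gain}
\end{align}
If $\bar Q=\infty$, then $\alpha=0$ and $0<U\triangleq\kappa\le\EV$.
\end{assumption}

In both cases, $\|e\|<\EQ$ implies $\alpha\|e\|\le U-\kappa$.

\subsection{State Constraint Satisfaction Using a Shifted Energy}
The velocity may jump, so we estimate the variable
\begin{align}
s\triangleq\eta-M^{-1}w,
\end{align}
which is absolutely continuous. The controller does not know $s$ and pushes against $\eta$ instead. The next lemma quantifies the cost of this misalignment. Its angle estimate is the one used for greedy pursuit in \cite{klein}.

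\begin{lemma}\label{lem:angle}
Let $0\le L<\bar\tau$, $\beta'\ge0$ and $\varepsilon'\ge\varepsilon(t)$. Let $s,\eta,\phi\in\mathbb R^n$ satisfy $\|\eta-s\|\le\beta'$, $\|\phi\|\le L$ and
\begin{align*}
\|s\|\ge\beta'\K(L/\bar\tau)+\varepsilon'.
\end{align*}
Then the input (\ref{law}) satisfies $s^T(\tau+\phi)\le-(\bar\tau-L)\varepsilon'$.
\end{lemma}
\begin{proof}
Since $\K\ge1$, we have $\|\eta\|\ge\varepsilon'$, so $\tau=-\bar\tau\eta/\|\eta\|$. Expanding $\|\eta-s\|^2\le\beta'^2$ gives
\begin{align*}
2s^T\eta\ge\|\eta\|^2+\|s\|^2-\beta'^2\ge2\|\eta\|\sqrt{\|s\|^2-\beta'^2}.
\end{align*}
Hence $s^T(\tau+\phi)\le\psi(\|s\|)$, where $\psi(x)\triangleq Lx-\bar\tau\sqrt{x^2-\beta'^2}$. The function $\psi$ vanishes at $\beta'\K(L/\bar\tau)$, and $\psi'(x)\le L-\bar\tau$ for $x>\beta'$. The claim follows.
\end{proof}

Define $\beta\triangleq b/m_1$, $\chi\triangleq\sqrt{m_2/m_1}$ and the sustained load
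\begin{align}
L\triangleq\bar d+\bar g+\bar c(\Vb_d+U)+m_2\big(\alpha_3+\alpha(U+\kappa)\big).
\label{load}
\end{align}

\begin{theorem}\label{thm:main}
Let the E-L system (\ref{mom}) satisfy Assumptions \ref{as:d}--\ref{as:init} and the following feasibility condition.

\textbf{C2:} $\bar\tau>L$ and
\begin{align}
\|r(0)\|+\beta\big(1+\chi\,\K(L/\bar\tau)\big)<\kappa.
\label{C2}
\end{align}
Choose $\varepsilon_0>0$ so that (\ref{C2}) remains true when $\chi\varepsilon_0$ is added to its left side. Then the closed loop under (\ref{law}) has a unique solution on $[0,\infty)$, and:
\begin{enumerate}
\item[(i)] $\|q(t)\|<\bar Q$ and $\|\dot q(t)\|<\Vb$ for all $t\ge0$.
\item[(ii)] $\|\tau(t)\|\le\bar\tau$ for all $t\ge0$.
\item[(iii)] $\|e\|<\EQ$, $\|\dot e\|<\EV$ and $\|r\|<\kappa$ for all $t\ge0$.
\item[(iv)] Let $\alpha>0$. With upper limits taken as $t\to\infty$, put $b_\infty\triangleq\limsup\|w\|$, $\varepsilon_\infty\triangleq\limsup\varepsilon$ and
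\begin{align*}
R_\infty\triangleq\frac{b_\infty}{m_1}\big(1+\chi\K(L/\bar\tau)\big)+\chi\varepsilon_\infty.
\end{align*}
Then $\limsup\|e\|\le R_\infty/\alpha$ and $\limsup\|\dot e\|\le2R_\infty$. In particular, $e,\dot e\to0$ if $w\to0$ and $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $z\triangleq p-w$, the closed loop is the ordinary differential equation
\begin{align*}
\dot q=M^{-1}(z+w),\qquad\dot z=f+d_0.
\end{align*}
Its right side is measurable in $t$, locally bounded, and locally Lipschitz in $(q,z)$ uniformly on bounded time intervals. It therefore has a unique maximal Carath\'eodory solution on some interval $[0,t_{\max})$. Derivatives below are taken almost everywhere.

Since $Ms=z-M\nu$, the variable $s$ is locally absolutely continuous. Differentiate this identity, and use Property 2 together with $\dot q-s-\nu=M^{-1}w$. This gives
\begin{align}
M\dot s+V_ms&=\tau+\phi,\label{sdot}\\
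\phi&\triangleq d_0-G_r-F_d-M\dot\nu\nonumber\\
&\quad-V_m\nu+V_m^TM^{-1}w.\nonumber
\end{align}
Consider the function $V\triangleq\frac12s^TMs$, as in \cite{slotine}. By (\ref{sdot}) and Property 2,
\begin{align}
\dot V=s^T(\tau+\phi).
\label{Vdot}
\end{align}

Let $\sigma\triangleq\beta\K(L/\bar\tau)+\varepsilon_0$. By the choice of $\varepsilon_0$,
\begin{align*}
\kappa'\triangleq\|r(0)\|+\beta+\chi\sigma<\kappa.
\end{align*}
We have $\|\eta-s\|\le\beta$ at all times, and so $\|s(0)\|\le\beta<\sigma$. Let $[0,t_1)$ be the largest initial subinterval of $[0,t_{\max})$ on which the continuous signals $s$ and $e$ satisfy
\begin{align}
\|s\|<\kappa-\|r(0)\|-\beta,\qquad\|e\|<\EQ.
\label{boot}
\end{align}
Both inequalities hold at $t=0$, so $t_1>0$.

On $[0,t_1)$ we have $\|r\|\le\|s\|+\beta+\|r(0)\|<\kappa$ and $\|\dot e\|\le\|r\|+\alpha\|e\|<U$. Thus the state lies in $\Omega_q$, and (\ref{bounds}) applies. Since $\|r(0)\|+\beta<\kappa$, we also have
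\begin{align*}
\|\nu\|+\|M^{-1}w\|&\le\Vb_d+U,\\
\|\dot\nu\|&\le\alpha_3+\alpha U+\alpha\kappa.
\end{align*}
These estimates give $\|\phi\|\le L$.

If $V\ge\frac12m_2\sigma^2$, then $\|s\|\ge\sigma$. In that case (\ref{Vdot}) and Lemma \ref{lem:angle}, with $\beta'=\beta$ and $\varepsilon'=\varepsilon_0$, give $\dot V<0$. Because $V(0)<\frac12m_2\sigma^2$, it follows that $V\le\frac12m_2\sigma^2$ on $[0,t_1)$. On this interval, therefore,
\begin{align}
\|s\|\le\chi\sigma,\qquad\|r\|\le\kappa'.
\label{sbound}
\end{align}
If $\bar Q<\infty$, integrating $\dot e=-\alpha e+r$ and using (\ref{gain}) yields
\begin{align}
\|e\|\le\max\{\|e(0)\|,\kappa'/\alpha\}<\EQ.
\label{ebound}
\end{align}
By (\ref{sbound}) and (\ref{ebound}), the inequalities (\ref{boot}) hold with a uniform margin, so $t_1=t_{\max}$. The signals $\dot q$ and $z$ are bounded, so $t_{\max}=\infty$. This proves (i) and (iii), and (ii) holds by construction.

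For (iv), fix $\beta'>b_\infty/m_1$ and $\varepsilon'>\varepsilon_\infty$, and let $\sigma'\triangleq\beta'\K(L/\bar\tau)+\varepsilon'$. For all large $t$, Lemma \ref{lem:angle} gives $\dot V\le-(\bar\tau-L)\varepsilon'$ whenever $V\ge\frac12m_2\sigma'^2$. Hence $V\le\frac12m_2\sigma'^2$ from some time on, and then $\|\eta\|\le\beta'+\chi\sigma'$. Since $r-\eta\to0$, letting $\beta'$ and $\varepsilon'$ decrease gives $\limsup\|r\|\le R_\infty$. The bounds on $e$ and $\dot e$ follow from $\dot e=-\alpha e+r$.
\end{proof}

We now compare with \cite{gb}, where $b=0$, $\kappa=\EV-\alpha\EQ>0$ and
\begin{align}
\|e(0)\|\le\EQ-\kappa/\alpha,\qquad\|r(0)\|<\kappa.
\label{gbinit}
\end{align}
The regressor estimate used there amounts to bounding each of $\|M\|$, $\|V_m\|$, $\|G_r\|$ and $\|F_d\|$ by a parameter bound $\bar\theta$. With $K_1$ the feedback gain, their condition C1 expands to
\begin{align}
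\bar\tau>{}&\bar d+\bar\theta\big[\Vb_d+\alpha_3+2+\alpha(\alpha+1)\EQ+(2\alpha+3)\kappa\big]\nonumber\\
&+\kappa\big(\lambda_{\max}\{K_1\}-\lambda_{\min}\{K_1\}\big).
\label{C1}
\end{align}

\begin{corollary}\label{cor:c1}
Let Assumptions \ref{as:d} and \ref{as:ref} hold with $b=0$ and $\bar Q<\infty$. Let $\alpha>0$, $\kappa=\EV-\alpha\EQ>0$ and (\ref{gbinit}) hold, and let $m_2,\bar c\le\bar\theta$ and $\bar g\le2\bar\theta$. Then Theorem \ref{thm:main} applies whenever $\bar\tau>L$, and $L$ is smaller than the right side of (\ref{C1}) by at least $2\bar\theta\kappa$. If $\varepsilon(t)\to0$, then $e,\dot e\to0$.
\end{corollary}
\begin{proof}
The first inequality in (\ref{gbinit}) gives $\kappa\le\alpha\EQ$ and $\|e(0)\|<\EQ$, so Assumption \ref{as:init} holds. The second is (\ref{C2}) with $\beta=0$. By (\ref{load}),
\begin{align*}
L\le\bar d+\bar\theta\big[\Vb_d+\alpha_3+2+\alpha(\alpha+1)\EQ+(2\alpha+1)\kappa\big].
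\end{align*}
The last claim is Theorem \ref{thm:main}(iv).
\end{proof}

\begin{remark}
A change of controller is needed even for $b=0$, because C1 does not tie $K_1$ to $\bar d$. Consider $\ddot q=\tau+d$ from rest at the origin, with $q_d=0$, $\bar Q=\Vb=1.1$, $\EQ=\EV=1$, $\alpha=\frac12$, $\bar\theta=2$ and $K_1=1$. The adaptive law of \cite{gb} produces $|\tau|\le\bar\theta\alpha|\dot q|+|r|\le2.75$ on $\Omega_q$, however large $\bar\tau$ is. The disturbance $d\equiv4$ therefore drives the state out of $\Omega_q$. Our proofs do not rely on the theorem of \cite{gb}.
\end{remark}

\begin{remark}\label{rem:scalar}
If $n=1$, then $s$ and $\eta$ have the same sign once $|s|>\beta'$. Lemma \ref{lem:angle} and Theorem \ref{thm:main} then hold with $\K$ replaced by $1$. The next section shows that $\K$ cannot be removed for $n\ge2$.
\end{remark}

\section{Feasibility Analysis}
Fix the plant and its initial state. A \emph{causal policy} assigns to each $D\in\Dc(\bar d,b)$ a measurable input and a solution of (\ref{mom}), in such a way that disturbances which agree on $[0,t)$ receive inputs and solutions which agree on $[0,t)$. This covers every well-posed deterministic feedback, including those with unlimited memory and an exact model. A policy is \emph{feasible} if both constraints hold for every $D\in\Dc(\bar d,b)$. No tracking requirement is imposed.

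For $n\ge2$, let $\ell\triangleq\lfloor n/2\rfloor$. For weights $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_\ell=0$, define
\begin{align}
A\triangleq\sum_{i=0}^{\ell-1}\gamma_i^2,\qquad B\triangleq\sum_{i=0}^{\ell-1}(\gamma_i-\gamma_{i+1})^2.
\end{align}
Let $c_n$ be the maximum of $1/(2\sqrt{AB})$ over all such weights.

\begin{lemma}\label{lem:cn}
All weights satisfy $4AB\ge1+2B$. Moreover, $\frac12\le c_n\le1$ and $c_n=1-O(\log n/n)$.
\end{lemma}
\begin{proof}
We have $\sum(\gamma_i-\gamma_{i+1})(\gamma_i+\gamma_{i+1})=1$ and $\sum(\gamma_i+\gamma_{i+1})^2=4A-2-B$. The Cauchy--Schwarz inequality gives $1\le B(4A-2-B)$, which proves the first claim and $c_n\le1$. The weights $(1,0,\dots,0)$ give $c_n\ge\frac12$.

For $\ell\ge2$, take $\gamma_i=\gamma^i$ for $i<\ell$, where $\gamma=\ell^{-1/(\ell-1)}$. Then $A\le1/(1-\gamma^2)$ and $B\le(1-\gamma)/(1+\gamma)+\ell^{-2}$. Since $1-\gamma\sim\log\ell/\ell$,
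\begin{align*}
AB\le\frac1{(1+\gamma)^2}+\frac1{\ell^2(1-\gamma^2)}=\frac14+O\Big(\frac{\log\ell}{\ell}\Big).
\end{align*}
\end{proof}

By a \emph{point mass} we mean the plant with $M=mI_n$ and $V_m=0$, $G_r=F_d=0$. For it we take $m_1=m_2=m$ and $\bar c=\bar g=H=0$.

\begin{theorem}\label{thm:conv}
Let $n\ge2$ and $\bar d,b>0$, and suppose that a feasible causal policy exists. Then:
\begin{enumerate}
\item[(i)] $\bar\tau+H>\bar d$ and
\begin{align}
b\Big(1+c_n\K\Big(\frac{\bar d}{\bar\tau+H}\Big)\Big)\le m_2\Vb.
\label{necV}
\end{align}
\item[(ii)] For a point mass, in addition,
\begin{align}
b^2\big(1+c_n\K(\bar d/\bar\tau)\big)^2\le4m\bar Q(\bar\tau-\bar d).
\label{necQ}
\end{align}
\end{enumerate}
\end{theorem}

The proof uses a disturbance that pushes along the current momentum and adds sideways impacts. Each impact is accumulated in $w$ over the preceding $\ell$ steps without showing in $D$. For $\ell=1$, this is essentially the two-branch hiding strategy of \cite{rote,klein}. Overlapping many hidden impacts is what raises the constant from $\frac12$ towards $1$.

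\begin{proof}
Fix $T>\bar d$ with $T\ge\bar\tau+H$. Under the feasible policy, $\|f\|\le T$ and $\|p\|<m_2\Vb$ for every $D\in\Dc(\bar d,b)$. Take weights that attain $c_n$, and put
\begin{align*}
\lambda&\triangleq\bar d/T,&\mu&\triangleq\sqrt{1-\lambda^2}/\lambda,\\
j&\triangleq b/\sqrt A,&h&\triangleq\frac{j\sqrt B}{\bar d\sqrt{1-\lambda^2}}.
\end{align*}
Note that $\K(\lambda)^2=1+\mu^{-2}$. Fix an integer $N\ge1$, and let $t_k\triangleq kh$.

\textit{Step 1: A family of disturbances.} Let $v_1,\dots,v_N$, $\xi_1,\dots,\xi_{N+\ell-1}$ and $\zeta$ be unit vectors such that
\begin{align}
\xi_i\perp\xi_k\ \ (0<i-k<\ell),\quad\xi_i\perp v_k\ \ (0\le i-k<\ell).
\label{orth}
\end{align}
For $1\le k\le N$, define
\begin{align*}
W_k\triangleq j\sum_{i=0}^{\ell-1}\gamma_i\xi_{k+i},\qquad W_k'\triangleq j\sum_{i=0}^{\ell-1}\gamma_{i+1}\xi_{k+i}.
\end{align*}
By (\ref{orth}), both vectors are orthogonal to $v_k$, and
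\begin{align*}
\|W_k'\|\le\|W_k\|=b,\qquad\|W_k-W_k'\|=j\sqrt B.
\end{align*}
Moreover, $W_k-W_{k+1}'=j\xi_k$ for $k<N$.

On $[t_{k-1},t_k)$, let $w$ move at constant velocity from $-W_k'$ to $-W_k$, and let
\begin{align*}
d_0=\lambda\bar d\,v_k+(W_k-W_k')/h.
\end{align*}
Then $\|w\|\le b$ by convexity, and $\|d_0\|^2=\lambda^2\bar d^2+(1-\lambda^2)\bar d^2=\bar d^2$. For $t\ge t_N$, let $w=b\zeta$ and $d_0=\bar d\zeta$. The resulting $D$ belongs to $\Dc(\bar d,b)$ and behaves as follows:
\begin{itemize}
\item on $(t_{k-1},t_k)$, it has derivative $\lambda\bar d\,v_k$;
\item at $t_k$ with $1\le k<N$, it jumps by $j\xi_k$;
\item at $t_N$, it jumps by $W_N+b\zeta$.
\end{itemize}
In particular, the restriction of $D$ to $[0,t_k)$ depends only on $v_1,\dots,v_k$ and $\xi_1,\dots,\xi_{k-1}$. By causality, so does $p(t_k^-)$.

\textit{Step 2: Choice of the vectors.} Choose the vectors in the order $v_1,\xi_1,v_2,\xi_2,\dots$. In this order, (\ref{orth}) leaves each $v_k$ free. It imposes at most $2\ell-1<n$ linear conditions on each $\xi_i$ and leaves its sign free. Every partial choice can therefore be completed. By Step 1, the momenta used in the following rules do not depend on the completion.

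Choose $v_k$ so that $v_k^Tp(t_{k-1})=\|p(t_{k-1})\|$. For $k<N$, choose $\xi_k$ with $\xi_k^Tp(t_k^-)\ge0$. For $i\ge N$, choose $\xi_i$ with $\xi_i^Tp(t_N^-)\ge0$, so that $W_N^Tp(t_N^-)\ge0$. Finally, let $\zeta$ be the direction of the nonzero vector $p(t_N^-)+W_N$.

\textit{Step 3: Growth of the momentum.} Let $X_k\triangleq\|p(t_k^-)\|$ and
\begin{align*}
a\triangleq(T-\lambda\bar d)h=j\mu\sqrt B.
\end{align*}
Projecting (\ref{mom}) on $v_k$ gives $X_k\ge\|p(t_{k-1})\|-a$. The sign choices give $\|p(t_k)\|^2\ge X_k^2+j^2$ for $1\le k<N$, and
\begin{align}
\zeta^Tp(t_N)\ge\sqrt{X_N^2+b^2}+b.
\label{final}
\end{align}
Hence $X_{k+1}\ge\varphi(X_k)$ for $1\le k<N$, where
\begin{align*}
\varphi(X)\triangleq\max\{0,\sqrt{X^2+j^2}-a\}.
\end{align*}
The map $\varphi$ is continuous and nondecreasing on $[0,\infty)$. It fixes
\begin{align*}
X_*\triangleq\max\Big\{0,\frac{j^2-a^2}{2a}\Big\}=\frac{bc_n}{\mu}\max\{0,1-B\mu^2\},
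\end{align*}
and $\varphi(X)>X$ for $0\le X<X_*$. Its iterates starting from $0$ therefore converge to $X_*$, and $X_N$ is at least the $(N-1)$th iterate.

We have $\max\{0,1-x\}^2\ge1-2x$ for $x\ge0$, and Lemma \ref{lem:cn} gives $1-2Bc_n^2\ge c_n^2$. Consequently,
\begin{align*}
X_*^2+b^2\ge b^2\Big(\frac{c_n^2}{\mu^2}-2Bc_n^2+1\Big)\ge b^2c_n^2\K(\lambda)^2.
\end{align*}
By (\ref{final}), for each $P$ with $0<P<b(1+c_n\K(\lambda))$, a large enough $N$ yields
\begin{align}
\zeta^Tp(t_N)\ge P.
\label{P}
\end{align}

\textit{Step 4: Conclusion.} Since $\|p(t_N)\|<m_2\Vb$, (\ref{P}) gives $b(1+c_n\K(\bar d/T))\le m_2\Vb$. If $\bar\tau+H\le\bar d$, then $T$ could be taken arbitrarily close to $\bar d$, and the left side would be unbounded. Thus $\bar\tau+H>\bar d$, and the choice $T=\bar\tau+H$ proves (i).

For a point mass, take $T=\bar\tau$ and let $\delta\triangleq\bar\tau-\bar d>0$. After $t_N$ the disturbance is the constant force $\bar d\zeta$, so $m\zeta^T\dot q(t)\ge P-\delta(t-t_N)$. During a time $P/\delta$, the position moves by at least $P^2/(2m\delta)$. This displacement must be less than $2\bar Q$. Letting $P$ increase to $b(1+c_n\K(\bar d/\bar\tau))$ proves (ii).
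\end{proof}

The two theorems lead to the following trade-offs.

\textbf{Case 1: Trade-off between $\bar\tau$ and $\bar d$ for any plant.}
Solving (\ref{necV}) for $\bar\tau$ gives
\begin{align}
\bar\tau\ge\bar d\,\K\Big(\frac{c_nb}{m_2\Vb-b}\Big)-H.
\label{coef}
\end{align}
The coefficient of $\bar d$ is strictly greater than one, and neither it nor $H$ depends on $\bar d$. Thus, for $n\ge2$ and $b>0$, adding a $\bar d$-independent term to C1 cannot make it sufficient for all $\bar d$, whatever the plant and the controller.

In the remaining cases, the plant is a point mass starting at rest at the origin, and $\bar d,b>0$. Let $\tau_n^*$ be the infimum of the bounds $\bar\tau$ for which a feasible causal policy exists. We apply Theorem \ref{thm:main} with $q_d=0$, so that $r(0)=0$, $\EQ=\bar Q$, $\EV=\Vb$ and $\chi=1$.

\textbf{Case 2: Trade-off between $\bar\tau$ and $\Vb$ for $\bar Q=\infty$.}

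\begin{corollary}\label{cor:exact}
Let $\bar Q=\infty$ and $m\Vb>2b$. Then $\tau_1^*=\bar d$, and for $n\ge2$,
\begin{align}
\bar d\,\K\Big(\frac{c_nb}{m\Vb-b}\Big)\le\tau_n^*\le\bar d\,\K\Big(\frac{b}{m\Vb-b}\Big).
\label{two}
\end{align}
In particular,
\begin{align}
\sup_n\tau_n^*=\lim_{n\to\infty}\tau_n^*=\frac{\bar d\,(m\Vb-b)}{\sqrt{m\Vb(m\Vb-2b)}}.
\label{exact}
\end{align}
\end{corollary}
\begin{proof}
With $\alpha=0$ and $\kappa=\Vb$, we have $L=\bar d$. Condition C2 then states that $\bar\tau$ exceeds the upper bound in (\ref{two}). The lower bound is (\ref{coef}), and $c_n\to1$ gives (\ref{exact}). For $n=1$, every $\bar\tau>\bar d$ is feasible by Remark \ref{rem:scalar}, while a constant disturbance rules out $\bar\tau<\bar d$.
\end{proof}

For this plant, no sufficient condition that is independent of $n$ can have a lower threshold than C2, even with a model-based controller.

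\textbf{Case 3: Trade-off among $\bar\tau$, $\bar Q$ and $\Vb$.}

\begin{corollary}\label{cor:law}
Let $n\ge2$, $\bar Q<\infty$ and $m\Vb\ge8b$. Define
\begin{align}
S\triangleq\bar d\Big(\frac{b}{m\Vb}\Big)^2+b\sqrt{\frac{\bar d}{m\bar Q}}+\frac{b^2}{m\bar Q}.
\end{align}
Then $S/16\le\tau_n^*-\bar d\le51S$.
\end{corollary}
\begin{proof}
Write $x=b/(m\Vb)$ and $y=b^2/(m\bar Q)$, so that $S=\bar dx^2+\sqrt{\bar dy}+y$.

Let $\bar\tau$ be feasible, and put $\delta=\bar\tau-\bar d>0$ and $K=\K(\bar d/\bar\tau)$. Then $K\ge1$ and
\begin{align*}
K^2=\frac{\bar\tau^2}{\delta(\bar\tau+\bar d)}\ge\frac{\bar d}{2\delta}.
\end{align*}
Since $c_n\ge\frac12$, (\ref{necV}) gives $K\le2/x$, and hence $\bar dx^2\le8\delta$. Likewise, (\ref{necQ}) gives $y(1+K/2)^2\le4\delta$, and hence $y\le2\delta$ and $\bar dy\le32\delta^2$. Adding the three estimates yields $S\le16\delta$.

For the upper bound, let $4\le k\le1/(2x)$, $\kappa=kb/m$ and $\alpha=\kappa/\bar Q$. Then (\ref{gain}) holds with $U=2\kappa$, and $L=\bar d+3k^2y$. Condition C2 becomes
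\begin{align*}
\bar\tau^2>L^2\Big(1+\frac1{k(k-2)}\Big).
\end{align*}
Because $k(k-2)\ge k^2/2$, it holds whenever $\bar\tau>L(1+k^{-2})$. Thus
\begin{align*}
\tau_n^*-\bar d\le\bar d/k^2+3k^2y+3y.
\end{align*}
Let $k^2$ be the point of $[16,1/(4x^2)]$ nearest to $\sqrt{\bar d/y}$. Then $\bar d/k^2\le\sqrt{\bar dy}+4\bar dx^2$ and $k^2y\le\sqrt{\bar dy}+16y$. Therefore $\tau_n^*-\bar d\le4\bar dx^2+4\sqrt{\bar dy}+51y\le51S$.
\end{proof}

\begin{remark}
The sharpness statements concern the point mass. For a general plant, C2 and (\ref{necV}) differ through the inertia ratio, the load terms and the tracking requirement. We do not claim that the factor $\chi$ is optimal, and we have not determined $\tau_n^*$ exactly for a fixed $n\ge2$.
\end{remark}

\section{Numerical Results}
The values in this section are evaluations of the conditions above. No simulation is involved.

Consider first the two-link manipulator of \cite{gb}, for which
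\begin{align*}
M&=\begin{bmatrix}p_1+2p_3\cos q_2&p_2+p_3\cos q_2\\p_2+p_3\cos q_2&p_2\end{bmatrix},\\
V_m&=p_3\sin q_2\begin{bmatrix}-\dot q_2&-\dot q_1-\dot q_2\\\dot q_1&0\end{bmatrix}.
\end{align*}
Here $(p_1,p_2,p_3)=(3.473,0.196,0.242)$, $G_r=0$ and $F_d=[5.3,\ 1.1]^T$. The reference is $q_d=[0.5\sin t,\ 2\cos(t/4)]^T$, and $\bar Q=2.5$, $\Vb=1$, $\bar d=5$.

Since $M$ is affine in $\cos q_2$, its eigenvalues at $\cos q_2=\pm1$ give $m_1=0.145$ and $m_2=4.01$, so $\chi<5.26$. The Frobenius norm gives $\bar c=0.42$. We may also take $\bar g=5.42$, $\bar Q_d=2.07$, $\Vb_d=0.71$ and $\alpha_3=0.52$. The choice $\alpha=1/3$, $\kappa=0.143$ satisfies (\ref{gain}) and gives $L<13.5$.

Let the arm start on the reference. For $b=0$, the bound $\bar\tau=13.5$ is feasible, whereas \cite{gb} reports $\bar\tau>28.5$. Much of this difference comes from bounding the plant terms separately. At the value $\bar\tau=30$ used there, $\K(L/\bar\tau)<1.12$, and Theorem \ref{thm:main} applies with $b=0.0025$ and $\varepsilon_0=0.004$. For example, one may add to any force bounded by $5$ the chirp $\dot w$, where $w=0.0025[\sin t^2,\ \cos t^2]^T$. Its amplitude $0.005t$ is unbounded, so no condition based on the peak applies.

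Next, consider a point mass with $m=1$, $\bar d=10$, $b=1$, $\Vb=3$ and $\bar Q=\infty$. The weights $(1,\frac12,\frac14,0)$ give $c_6>0.71$. Corollary \ref{cor:exact} yields the following bounds, rounded outward.

\begin{center}
\begin{tabular}{c|cccc}
$n$&$1$&$2$&$6$&$\to\infty$\\\hline
lower bound on $\tau_n^*$&$10$&$10.32$&$10.69$&$11.54$\\
upper bound on $\tau_n^*$&$10$&$11.55$&$11.55$&$11.55$
\end{tabular}
\end{center}

The impulses do not raise the threshold for one degree of freedom, and they raise it by about $15\%$ in high dimension.

\section{Conclusion}
We have given a feasibility condition for state and input constrained tracking of uncertain E-L systems that depends on the sustained force and the impulse of the disturbance, and not on its peak. Every disturbance that can be withstood at all has this form, and a model-free saturated law enforces the constraints whenever the condition holds. With two or more degrees of freedom, impulses raise the coefficient of the sustained force above one for every causal controller. For a point mass regulated from rest, the condition is order-optimal when $n\ge2$ and $m\Vb\ge8b$, and it is exact as $n\to\infty$ when only velocity is constrained. The exact threshold in a fixed dimension and the best dependence on the inertia ratio remain open.

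\begin{thebibliography}{99}
\bibitem{tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, no. 4, pp. 918--927, 2009.
\bibitem{cortez} W. Shaw Cortez and D. V. Dimarogonas, ``Safe-by-design control for Euler--Lagrange systems,'' \emph{Automatica}, vol. 146, 2022.
\bibitem{berger} T. Berger, ``Input-constrained funnel control of nonlinear systems,'' arXiv:2202.05494, 2022.
\bibitem{das} R. Das and P. Jagtap, ``Prescribed performance control of unknown Euler--Lagrange systems under input constraints,'' arXiv:2507.01426, 2025.
\bibitem{dong} Y. Dong, Z. Guo, and T. Berger, ``Prescribed-performance tracking under limited and degraded actuation,'' arXiv:2611.40837, 2026.
\bibitem{wen} Z. Wen, S. Roy, and A. Saberi, ``On the disturbance response and external stability of a saturating static-feedback-controlled double integrator,'' \emph{Automatica}, vol. 44, 2008.
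\bibitem{wang} X. Wang, A. Saberi, A. A. Stoorvogel, and H. F. Grip, ``Further results on the disturbance response of a double integrator controlled by a saturating linear static state feedback,'' \emph{Automatica}, vol. 48, no. 2, pp. 430--435, 2012.
\bibitem{rote} G. Rote, ``Pursuit-evasion with imprecise target location,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2003.
\bibitem{klein} K. Klein and S. Suri, ``Trackability with imprecise localization,'' arXiv:1312.6573, 2013.
\bibitem{gb} P. Ghosh and S. Bhasin, ``State and input constrained adaptive tracking control of uncertain Euler-Lagrange systems with robustness and feasibility analysis,'' arXiv:2505.22352, May 2025.
\bibitem{bl} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, vol. 1. American Mathematical Society, 2000, ch. 1.
\bibitem{utkin} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conference on Decision and Control}, 1996.
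\bibitem{slotine} J.-J. E. Slotine and W. Li, ``On the adaptive control of robot manipulators,'' \emph{International Journal of Robotics Research}, vol. 6, no. 3, pp. 49--59, 1987.
\end{thebibliography}
\end{document}
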